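# Minimax Estimation of the Common Structure of Multiple Precision Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

When $G$ related groups each supply $n$ observations on $p$ variables, the average of their precision matrices describes the dependence structure they share. Lee and Liu (2015) estimated this average in the elementwise $l_\infty$ norm at the pooled rate $\{\log p/(nG)\}^{1/2}$. They required sub-Gaussian data, $G\log p\lesssim n$, and $h=O(G^{-1/2})$, where $h$ is the mean matrix $l_1$ distance of the precision matrices from their average. We show that four moments suffice, that the restriction on $G\log p/n$ can be dropped, and that the need for similarity is governed by a dimension threshold. Suppose the coordinates have $q\in(2,4]$ moments, $\log p\le n$, and $G$ is polynomial in $np$. Put $\gamma=1-2/q$ and fix $\delta>0$. The minimax rate is $\{\log p/(nG)\}^{\gamma}$ for every $h$ if $p\le n^{\gamma-\delta}$, and it is $\{\log p/(nG)\}^{\gamma}+h(\log p/n)^{\gamma}$ if $p\ge n^{\gamma+\delta}$. For sub-Gaussian data, the similarity condition is unnecessary if $p\le n^{1-\delta}$, and its order cannot be weakened if $nG\le p^{1-\delta}$.

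**Keywords:** heavy tails, high dimension, joint estimation, minimax rate, precision matrix

## 1. Introduction

A precision matrix records the partial correlations among a set of variables, and it must often be estimated from a sample that is small relative to the dimension. For one population the problem is well studied. The constrained $l_1$ minimization estimator (CLIME) of Cai et al. (2011) has elementwise error of order $(\log p/n)^{1/2}$ over matrices with bounded matrix $l_1$ norm. Ren et al. (2015) found minimax elementwise rates for Gaussian data. Avella-Medina et al. (2018) showed that robust covariance estimates extend the sub-Gaussian rates to data with four moments.

Many studies involve several populations, such as the subtypes of a disease. Guo et al. (2011) and Danaher et al. (2014) link the populations through penalized likelihoods. Lee and Liu (2015) write each precision matrix as the average $M_0$ of all $G$ matrices plus a unique part $R_0^{(g)}$. Their main result, Theorem 2, shows the benefit of pooling. Suppose the coordinates are sub-Gaussian, $G\log p/n$ is small, the precision matrices have matrix $l_1$ norm at most $C_M$, and
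$$\max_g\|R_0^{(g)}\|_{L_1}\le C_R,\qquad \sum_{g=1}^G\|R_0^{(g)}\|_{L_1}\le C_RG^{1/2}.\tag{1}$$
Then their estimator of $M_0$ has elementwise error at most a constant times
$$(C_M+C_R)^2\{\log p/(nG)\}^{1/2}.\tag{2}$$

Later work has mostly considered other models or losses. Wang et al. (2017) extend an additive decomposition to nonparanormal data. Zhao et al. (2024) give Frobenius bounds for shared and unique parts with disjoint supports. Bhowal et al. (2026) give elementwise bounds under a common support and an irrepresentability condition. The closest later result that we know is Proposition 1 of Sun and Xia (2024). It estimates $M_0$ with elementwise error of order $\{\log p/(nG)\}^{1/2}+s\log p/n$, for sub-Gaussian data with $O(s)$ nonzero entries per column and $n\gtrsim s^2\log p$. That bound exploits exact sparsity and does not cover the class of Lee and Liu. The minimax theory in that paper concerns losses for the whole collection of matrices.

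In this article we keep the matrix class, target and loss of Lee and Liu, and ask which of their assumptions are needed. Let $h=G^{-1}\sum_g\|R_0^{(g)}\|_{L_1}$. There are three main findings.

First, with four moments, any $n\ge2$, and no knowledge of $h$, one can attain an error of order
$$\{\log p/(nG)\}^{1/2}+h\{\log(pG)/n\}^{1/2}.$$
A corresponding bound holds with any $q>2$ moments.

Second, if $p$ is below $n^{1-2/q}$ by a logarithmic factor, the pooled rate is attainable with no similarity at all.

Third, this exponent is sharp. Above it, heterogeneity causes an error that no polynomial number of groups can remove. For $q\le4$, our upper and lower bounds agree up to constants on both sides of the threshold.

Section 2 constructs two estimators. Section 3 states the upper and lower bounds, and Section 4 discusses computation. All proofs are in Appendix A.

## 2. Methodology

We observe $G$ independent samples. The $g$th consists of $n\ge2$ independent copies $x_1^{(g)},\dots,x_n^{(g)}$ of a vector in $\mathbb R^p$, $p\ge2$. This vector has unknown mean, covariance matrix $\Sigma_0^{(g)}$ and precision matrix $\Omega_0^{(g)}$. The common and unique structures are
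$$M_0=\frac1G\sum_{g=1}^G\Omega_0^{(g)},\qquad R_0^{(g)}=\Omega_0^{(g)}-M_0 .$$

We write $|\cdot|_1$ and $|\cdot|_2$ for vector norms, $|\cdot|_\infty$ for the largest absolute entry, $\|\cdot\|_{L_1}$ for the largest absolute column sum, and $\|\cdot\|$ for the spectral norm. Let $|v|_\Sigma^2=v^T\Sigma v$, and let $e_j$ be the $j$th coordinate vector.

The estimators use constants $q\in(2,\infty)$, $K$, $C_M$ and $\tau>0$, whose meaning is given in Section 3. Put
$$\gamma=1-2/q,\qquad a=\min(\gamma,1/2),\qquad r=\min(q/2,2),\qquad u=(\tau+2)\log p,$$
so that $a=1-1/r$. To remove the means we use the $n'=\lfloor n/2\rfloor$ differences $z_k^{(g)}=(x_{2k}^{(g)}-x_{2k-1}^{(g)})/\sqrt2$. Averages are replaced by truncated means, in the manner of Bubeck et al. (2013):
$$T_{\sigma,u}(Y_1,\dots,Y_N)=\frac1N\sum_{k=1}^NY_k\,I\{|Y_k|\le\sigma(N/u)^{1/r}\}.$$

Both estimators start from the identity behind debiased precision matrix estimation (Janková and van de Geer, 2015). If $\Omega=(\omega_{ij})=\Sigma^{-1}$, then for any vectors $w_i,w_j$,
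$$\omega_{ij}=e_j^Tw_i+e_i^Tw_j-w_i^T\Sigma w_j+(w_i-\Omega e_i)^T\Sigma(w_j-\Omega e_j).\tag{3}$$
The first estimator uses similarity to make the last term small. The second estimates that term.

**A calibrated joint estimator.** Apply $T_{2K^2,u+\log G}$ entrywise to the $n'$ matrices $z_k^{(g)}z_k^{(g)T}$ to obtain $\hat\Sigma^{(g)}$. Apply $T_{2K^2,u}$ entrywise to all $n'G$ such matrices to obtain $\tilde\Sigma$. Set
$$\lambda_1=8K^2\Big(\frac{u}{n'G}\Big)^a,\qquad \lambda_2=8K^2\Big(\frac{u+\log G}{n'}\Big)^a .$$
The truncation biases of the $\hat\Sigma^{(g)}$ need not cancel across groups. We therefore choose positive semidefinite matrices $S^{(g)}$ that fit at both levels:
$$\max_g|S^{(g)}-\hat\Sigma^{(g)}|_\infty\le\lambda_2,\qquad \Big|\frac1G\sum_gS^{(g)}-\tilde\Sigma\Big|_\infty\le\lambda_1.\tag{4}$$
The use of an individual and an average constraint comes from Lee and Liu (2015). Datta and Zou (2017) use an elementwise positive semidefinite approximation for a single matrix.

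For each $j$, let $(\hat m_j,\hat w_j^{(1)},\dots,\hat w_j^{(G)})$ solve
$$\min\ \frac1G\sum_g\big\{w^{(g)T}S^{(g)}w^{(g)}-2e_j^Tw^{(g)}+8C_M\lambda_2|w^{(g)}-m|_1\big\}\quad\text{s.t. } |m|_1\le C_M,\ |w^{(g)}|_1\le C_M.\tag{5}$$
The quadratic loss is the columnwise loss of Liu and Luo (2015). Our first estimator has entries
$$\hat M_{ij}=\frac1G\sum_g\big(e_j^T\hat w_i^{(g)}+e_i^T\hat w_j^{(g)}-\hat w_i^{(g)T}S^{(g)}\hat w_j^{(g)}\big).$$

**A higher-order estimator.** Let $L=\lceil u+\log(nG)\rceil$. Divide the differences in each group into three parts of size $n_1=\lfloor n'/3\rfloor$. We omit the group index for now.

From the first part, form $\hat\Sigma$ by applying $T_{2K^2,L}$ entrywise to the matrices $z_kz_k^T$, and put $\lambda=8K^2(L/n_1)^a$. Choose any $w_j$ with $|w_j|_1\le C_M$ and $|\hat\Sigma w_j-e_j|_\infty\le C_M\lambda$. From the same part compute
$$V=\Big[n_1^{-1}\sum_kz_kz_k^T\,I\{|z_k|_2^2\le2K^2p\,n_1^{2/q}\}\Big]^{-1}.$$

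Divide the second part into $8L+1$ batches. Each batch consists of $L+2$ blocks of size $n_0=\lfloor n_1/\{(8L+1)(L+2)\}\rfloor$. Within a batch, let $S_l$ be the ordinary average of $z_kz_k^T$ over block $l$, and define
$$W=V\sum_{k=0}^L\prod_{l=1}^k(I-S_lV),\qquad U_{ij}=(e_i-S_{L+1}w_i)^TW(e_j-S_{L+2}w_j).\tag{6}$$
Let $\bar U_{ij}^{(g)}$ be the median of $U_{ij}$ over the first $8L$ batches, and let $U_{ij}^{(g)}$ be its value in the last batch. Our second estimator is the symmetric matrix with entries, for $i\le j$,
$$\check M_{ij}=\frac1G\sum_g\big(e_j^Tw_i^{(g)}+e_i^Tw_j^{(g)}+\bar U_{ij}^{(g)}\big)-T_{2K^2C_M^2,u}\big\{(w_i^{(g)T}z_k^{(g)})(w_j^{(g)T}z_k^{(g)})\big\}+T_{5n^{-a},u}\big\{U_{ij}^{(g)}-\bar U_{ij}^{(g)}\big\}.$$
The first truncated mean runs over the $n_1G$ differences in the third parts. The second runs over the $G$ groups. Either estimator is set to zero if one of its steps cannot be carried out.

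Estimating an expansion of an inverse covariance matrix term by term is an established idea; see Robins et al. (2008), Kong and Valiant (2018), and Chang and Kuchibhotla (2026). The work here is to control (6) up to dimension $n^\gamma$ using only marginal moments, and to combine the groups without losing a logarithmic factor.

## 3. Theoretical Properties

Throughout, each $\Omega_0^{(g)}$ belongs to the class used by Lee and Liu (2015),
$$\mathcal U=\{\Omega\succ0:\|\Omega\|_{L_1}\le C_M\}.$$

**Condition 1** *For some $q\in(2,\infty)$, every coordinate $x$ in every group satisfies $E|x-Ex|^q\le K^q$. For $q=\infty$, the condition means $E\exp\{(x-Ex)^2/K^2\}\le2$.*

Up to constants, the case $q=\infty$ is the tail assumption of Lee and Liu, and it implies every finite case. The finite cases include the $t_5$ and $t_3$ distributions in their simulations, which their theory does not cover.

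**Theorem 1** *Suppose Condition 1 holds with $q<\infty$, and put $h_{gj}=|R_0^{(g)}e_j|_1$. For all $n,p\ge2$ and $G\ge1$, with probability at least $1-4p^{-\tau}$,*
$$|\hat M-M_0|_\infty\le6C_M^2\lambda_1+\max_j\frac1G\sum_{g=1}^G\min\big(K^2h_{gj}^2,\ 12C_M\lambda_2h_{gj}\big).$$

The probability statement accompanying (2) is informative only if $G\le p^\tau$. In that range, under (1), Theorem 1 with $q=4$ gives a bound of order $(C_M^2+C_MC_R)\{\log p/(nG)\}^{1/2}$. It thus recovers (2) under weaker assumptions, and it is linear in $C_R$. For example, when $h=G^{-1/4}$ the bound (2) shows no gain from pooling, whereas Theorem 1 gains a factor $G^{-1/4}$. Similarity also enters only one column at a time, so different groups may deviate in different columns.

The next theorem removes similarity altogether.

**Theorem 2** *Suppose Condition 1 holds with $q<\infty$. There are $c,C>0$, depending only on $(q,K,C_M,\tau)$, such that if $p\le c\,n^\gamma/\log^5(nG)$, then with probability at least $1-5p^{-\tau}$,*
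$$|\check M-M_0|_\infty\le C\Big(\frac{\log p}{nG}\Big)^a.$$

We turn to lower bounds. For $0\le h\le2C_M$, consider all models that satisfy Condition 1, have $\Omega_0^{(g)}\in\mathcal U$, and have $G^{-1}\sum_g\|R_0^{(g)}\|_{L_1}\le h$. The value $h=2C_M$ imposes no similarity. Let $\mathcal R(h)$ be the infimum of those $\epsilon$ for which some estimator has elementwise error at most $\epsilon$, with probability at least $0.9$, in every such model. Write
$$\varepsilon_N=\min(1,\log p/N).$$
For the remaining results, assume $C_M\ge5$ and $K\ge3\sqrt q$. If $q=\infty$, assume $K\ge3$ instead and set $\gamma=1$, $a=1/2$. Fix $\delta\in(0,1)$ and $A>0$. Constants may depend on $(q,K,C_M,\delta,A)$, but not on $(n,p,G,h)$.

**Theorem 3** *Let $2<q\le\infty$. If $p\ge n^{\gamma+\delta}$ and $G\le(np)^A$, then*
$$\mathcal R(h)\ge c\,(\varepsilon_{nG}^{a}+h\,\varepsilon_n^{\gamma}).$$

The exponent $A$ is arbitrary, so the total sample size may exceed any fixed power of $p$. For light tails we have two further bounds.

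**Theorem 4** *Let $4\le q\le\infty$. The following hold even if all groups are known to be Gaussian.*

*(a) If $nG\le p^{1-\delta}$, then $\mathcal R(h)\ge c\,(\varepsilon_{nG}^{1/2}+h\,\varepsilon_n^{1/2})$.*

*(b) There is an absolute constant $C_1$ such that, if $n\ge C_1\log^4(eG)$ and $p\ge C_1n^3\log^{14}(eG)$, then*
$$\mathcal R(h)\ge c\Big\{\varepsilon_{nG}^{1/2}+\frac{h}{n^{1/2}\log(eG)}\Big\}.$$

Combining the four theorems gives our main conclusion.

**Corollary 5** *Let $2<q\le\infty$ and $G\le(np)^A$.*

*(a) If $p\le n^{\gamma-\delta}$, then $\mathcal R(h)\asymp\varepsilon_{nG}^a$ for every $h$.*

*(b) If $q\le4$ and $p\ge n^{\gamma+\delta}$, or if $q>4$ and $nG\le p^{1-\delta}$, then*
$$\mathcal R(h)\asymp\varepsilon_{nG}^a+h\,\varepsilon_n^a.$$

*(c) If $q>4$ and $p\ge n^{3+\delta}$, the formula in (b) holds up to a factor $\log^{3/2}p$ in its second term.*

In case (b) with $\log p\le n$, the pooled rate is attainable exactly when $hG=O(G^{1-a})$. For $q\ge4$ this is the order $G^{1/2}$ in (1). That assumption is therefore necessary in case (b) and superfluous in case (a). For every $q$, Theorem 3 and part (a) identify $1-2/q$ as the critical exponent of the dimension.

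Some questions remain open. We do not determine the rate in the window $p=n^{\gamma+o(1)}$, or its sharp dependence on $C_M$ and $K$. For $q>4$ and $n^\gamma<p<\min(nG,n^3)$, our upper and lower bounds for the heterogeneity term, $h\varepsilon_n^{1/2}$ and $h\varepsilon_n^\gamma$, do not match.

## 4. Numerical Algorithm

### 4.1 Convex Subproblems

Problem (4) is a semidefinite feasibility problem with $G$ blocks of size $p$. Given its solution, (5) consists of $p$ convex quadratic programs that can be solved in parallel. The estimator $\check M$ requires $pG$ linear feasibility problems and $G$ matrix inversions, followed by matrix products, medians and truncated means.

### 4.2 Tuning Parameter Selection

The tuning parameters are determined by $(n,p,G)$, the confidence parameter $\tau$, and the bounds $(q,K,C_M)$. They do not involve $h$ or $C_R$. The numerical constants and the sample splitting were chosen to simplify the proofs, and we make no claim about performance in small samples.

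## Appendix A.

For a random scalar, vector or matrix $Y$, let $\|Y\|_s$ be the $L^s$ norm of its absolute value, Euclidean norm or spectral norm, respectively. The letters $c,C$ denote positive constants that may change between occurrences. For a difference $z$ from any group, with covariance matrix $\Sigma=\Omega^{-1}$, Condition 1 and $\Omega\in\mathcal U$ give
$$\|w^Tz\|_q\le\sqrt2K|w|_1,\qquad\|z\|_q^2\le2K^2p,\qquad|\Sigma|_\infty\le K^2,\qquad\|\Omega\|\le C_M.\tag{7}$$

**Lemma 6** *If $Y_1,\dots,Y_N$ are independent and $\|Y_k\|_r\le\sigma$, then for any $u>0$, with probability at least $1-2e^{-u}$,*
$$\Big|T_{\sigma,u}(Y_1,\dots,Y_N)-N^{-1}\sum_kEY_k\Big|\le4\sigma(u/N)^a.$$

**Proof** Let $t=\sigma(N/u)^{1/r}$. Truncation changes each mean by at most $\sigma^rt^{1-r}=\sigma(u/N)^a$. Each truncated variable has variance at most $\sigma^rt^{2-r}$. With the stated probability, Bernstein's inequality bounds the deviation of their average from its mean by
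$$(2\sigma^rt^{2-r}u/N)^{1/2}+4tu/(3N)=(\sqrt2+4/3)\,\sigma(u/N)^a.\qquad\blacksquare$$

**Proof [Theorem 1]** By (7), each entry of $zz^T$ has $L^r$ norm at most $2K^2$. Lemma 6 and a union bound show that the true covariance matrices satisfy (4) with probability at least $1-4p^{-\tau}$. We work on this event. The errors $E_g=S^{(g)}-\Sigma_0^{(g)}$ then satisfy $|E_g|_\infty\le2\lambda_2$ and $|G^{-1}\sum_gE_g|_\infty\le2\lambda_1$.

Let $(m,w^{(g)})$ and $(m',v^{(g)})$ be feasible for (5). Put $d=G^{-1}\sum_g|w^{(g)}-m|_1$ and $d'=G^{-1}\sum_g|v^{(g)}-m'|_1$. Averaging the identity
$$w^{(g)T}E_gv^{(g)}=m^TE_gm'+(w^{(g)}-m)^TE_gv^{(g)}+m^TE_g(v^{(g)}-m')$$
over $g$ gives
$$\Big|G^{-1}\sum_gw^{(g)T}E_gv^{(g)}\Big|\le2C_M^2\lambda_1+2C_M\lambda_2(d+d').\tag{8}$$

Define $Q_j(w)=G^{-1}\sum_g|w^{(g)}-\Omega_0^{(g)}e_j|^2_{\Sigma_0^{(g)}}$. The objective in (5) equals
$$Q_j(w)-(M_0)_{jj}+G^{-1}\sum_gw^{(g)T}E_gw^{(g)}+8C_M\lambda_2d.$$
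Let $\hat Q_j$ and $\hat d_j$ be the values of $Q_j$ and $d$ at the minimizer. Comparing it with any feasible point and applying (8) to both yields
$$\hat Q_j+4C_M\lambda_2\hat d_j\le4C_M^2\lambda_1+Q_j(w)+12C_M\lambda_2d.$$
Take $m=M_0e_j$. For each $g$, take either $w^{(g)}=m$ or $w^{(g)}=\Omega_0^{(g)}e_j$, whichever contributes less. Since $|\Sigma_0^{(g)}|_\infty\le K^2$,
$$\hat Q_j+4C_M\lambda_2\hat d_j\le4C_M^2\lambda_1+G^{-1}\sum_g\min(K^2h_{gj}^2,12C_M\lambda_2h_{gj}).\tag{9}$$
Finally, (3), the Cauchy–Schwarz inequality and (8) give
$$|\hat M_{ij}-(M_0)_{ij}|\le(\hat Q_i+\hat Q_j)/2+2C_M^2\lambda_1+2C_M\lambda_2(\hat d_i+\hat d_j).$$
Applying (9) to columns $i$ and $j$ proves the theorem. $\blacksquare$

**Lemma 7** *Take $N$ differences from one group. Let $S$ be the average of $z_kz_k^T$. Let $S'$ be the average of $z_kz_k^TI\{|z_k|_2^2\le t\}$, where $t=2K^2pN^{2/q}$. Suppose $L\ge\log(2p)$ and $\rho=(pLN^{-\gamma})^{1/2}\le1$. Then:*

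*(a) $\|\Omega^{1/2}S'\Omega^{1/2}-I\|\le C\rho$ with probability at least $1-2pe^{-L}$.*

*(b) $\|\Omega^{1/2}S\Omega^{1/2}-I\|_r\le C\rho$.*

*(c) If $|w|_1\le C_M$ and $\xi=(\Sigma-S)w$, then for every fixed $v$,*
$$\|\Omega^{1/2}\xi\|_r\le CN^{-a}p^{1/2},\qquad\|v^T\xi\|_r\le CN^{-a}p^{a/\gamma-1/2}|v|_\Sigma.$$

**Proof** For independent copies $Y_k$ of a random vector $Y$, symmetrization and $r\le2$ give
$$E\Big|\sum_k(Y_k-EY)\Big|_2^r\le2^rE\Big(\sum_k|Y_k|_2^2\Big)^{r/2}\le2^rN\|Y\|_r^r.$$
Hence their average satisfies
$$\|\bar Y-EY\|_r\le2N^{-a}\|Y\|_r.\tag{10}$$

Put $Y=|z|_2^2I\{|z|_2^2>t\}$. For $1\le s\le q/2$, (7) gives $EY^s\le(2K^2p)^{q/2}t^{s-q/2}=t^s/N$. Thus $EY\le t/N$, and (10) gives $\|\bar Y\|_r\le3t/N$. It follows that
$$\|\Omega^{1/2}(ES'-\Sigma)\Omega^{1/2}\|\le C_Mt/N,\qquad\|\Omega^{1/2}(S-S')\Omega^{1/2}\|_r\le3C_Mt/N.\tag{11}$$

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). For independent centered symmetric $p\times p$ matrices with $\|X_k\|\le b$ and $\|\sum_kEX_k^2\|\le\sigma^2$, it states that
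$$\mathrm{pr}\Big(\Big\|\sum_kX_k\Big\|\ge y\Big)\le2p\exp\{-y^2/(2\sigma^2+2by/3)\}.$$
The whitened summands of $S'$ are positive semidefinite, have norm at most $C_Mt$, and have mean at most $I$. We may therefore take $b=C_Mt$ and $\sigma^2=NC_Mt$. With probability at least $1-2pe^{-x}$,
$$\|\Omega^{1/2}(S'-ES')\Omega^{1/2}\|\le C\{(tx/N)^{1/2}+tx/N\}.$$
Note that $t/N=2K^2\rho^2/L$. Together with (11), the choice $x=L$ proves (a), and integration over $x$ proves (b).

For (c), apply (10) to $\Omega^{1/2}z(w^Tz)$. Hölder's inequality and (7) give the first bound. For the second, define $1/s=1/r-1/q$ and $\theta=2a/\gamma-1\in(0,1]$. Then $1/s=(1-\theta)/2+\theta/q$. We have $\|v^Tz\|_2=|v|_\Sigma$ and $\|v^Tz\|_q\le|v|_2\|z\|_q\le Cp^{1/2}|v|_\Sigma$. Interpolation gives $\|v^Tz\|_s\le Cp^{\theta/2}|v|_\Sigma$. Now apply (10) with
$$\|(v^Tz)(w^Tz)\|_r\le\|v^Tz\|_s\|w^Tz\|_q.\qquad\blacksquare$$

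**Proof [Theorem 2]** For small $c$, the hypothesis implies $p\le n$, $L\le C\log(nG)$ and $n_0\asymp n/L^2$. Put $\rho=(pLn_0^{-\gamma})^{1/2}$. Then $(L\rho)^2\le CpL^5n^{-\gamma}$, so the choice of $c$ makes $L\rho$ as small as we wish. Also $\lambda\le Cn_0^{-a}$.

Fix a group. By Lemmas 6 and 7(a), outside an event of probability $3p^2e^{-L}$, we have $|\hat\Sigma-\Sigma|_\infty\le\lambda$, and $\tilde V=\Sigma^{1/2}V\Sigma^{1/2}$ exists with $\|\tilde V-I\|\le C\rho$. Condition on a first part for which this holds.

The vectors $w_j$ exist, because $\Omega e_j$ is feasible. The residuals $b_j=e_j-\Sigma w_j$ satisfy $|b_j|_\infty\le2C_M\lambda$. This gives two bounds:
$$|b_j|_\Omega^2=b_j^T(\Omega e_j-w_j)\le Cn_0^{-a},\qquad|b_j|_\Omega\le Cp^{1/2}n_0^{-a}.\tag{12}$$
The last term of (3) is $B_{ij}=b_i^T\Omega b_j$.

Write $\tilde S_l=\Omega^{1/2}S_l\Omega^{1/2}$ and $\tilde W=\Sigma^{1/2}W\Sigma^{1/2}$. Then
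$$\tilde W=\tilde V\sum_{k=0}^L\prod_{l=1}^k(I-\tilde S_l\tilde V).$$
The factors are independent, and Lemma 7(b) gives $\|I-\tilde S_l\tilde V\|_r\le C\rho\le e^{-1}$. Summing a geometric series, we obtain
$$\|\tilde W-I\|_r\le C\rho,\qquad E\tilde W=I-(I-\tilde V)^{L+1}.$$
The three factors of $U_{ij}$ in (6) are independent. Hence, by (12),
$$|EU_{ij}-B_{ij}|\le Ce^{-L}\le C/(nG).\tag{13}$$

Let $\xi=(\Sigma-S_{L+1})w_i$ and $\xi'=(\Sigma-S_{L+2})w_j$. Then
$$U_{ij}-B_{ij}=b_i^T(W-\Omega)b_j+\xi^TWb_j+(b_i+\xi)^TW\xi'.$$
By the first bound in (12), the first term has $L^r$ norm at most $Cn_0^{-a}\rho$. For the other two terms, apply Lemma 7(c) conditionally, with $v=Wb_j$ and $v=W^T(b_i+\xi)$ respectively. In both cases $|v|_\Sigma$ has $L^r$ norm at most $Cp^{1/2}n_0^{-a}$. This follows from independence, $\|\tilde W\|_r\le C$, the second bound in (12), and the first bound in Lemma 7(c). Since $a/\gamma\ge1/2$,
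$$\|U_{ij}-B_{ij}\|_r\le Cn_0^{-a}\{\rho+(pn_0^{-\gamma})^{a/\gamma}\}\le Cn^{-a}L\rho\le n^{-a}.$$

Each batch therefore has error greater than $4n^{-a}$ with probability at most $1/4$. By Hoeffding's inequality, $|\bar U_{ij}-B_{ij}|\le4n^{-a}$ outside an event of probability $e^{-L}$. Over all groups and entries, the events excluded so far have probability at most $4Gp^2e^{-L}\le p^{-\tau}$.

Now condition on all first parts and all medians, outside these events. The variables $U_{ij}^{(g)}-\bar U_{ij}^{(g)}$ are independent over $g$ and have $L^r$ norm at most $5n^{-a}$. The products in the other truncated mean are independent, have means $w_i^{(g)T}\Sigma_0^{(g)}w_j^{(g)}$, and have $L^r$ norm at most $2K^2C_M^2$. Apply Lemma 6 to both truncated means for all $i,j$. This excludes a further event of probability at most $4p^{-\tau}$. By (3) and (13),
$$|\check M-M_0|_\infty\le8K^2C_M^2\Big(\frac u{n_1G}\Big)^a+20\Big(\frac u{nG}\Big)^a+\frac C{nG}.\qquad\blacksquare$$

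The lower bounds use three lemmas. The first adapts the rare-event construction for heavy-tailed means in Devroye et al. (2016).

**Lemma 8** *For all $n,p,G,h$, we have $\mathcal R(h)\ge c\,\varepsilon_{nG}^a$. If $q\ge4$, Gaussian models suffice.*

**Proof** Let $\epsilon=\varepsilon_{nG}/4$. If $q\ge4$, take $F_0=N(0,1)$ and $F_1=N(0,1+\epsilon^{1/2})$. Then $\chi^2(F_1,F_0)=(1-\epsilon)^{-1/2}-1$.

If $q<4$, take $F_1=N(0,1)$. Obtain $F_0$ by adding to a standard normal variable, with probability $\epsilon$, an independent random sign times $\epsilon^{-1/q}$. Then $dF_1/dF_0\le(1-\epsilon)^{-1}$.

In both cases $\chi^2(F_1,F_0)\le2\epsilon$, Condition 1 holds, and the inverse variances differ by at least $\epsilon^a/2$.

Let all groups have the same law, with independent coordinates. Under the null, every coordinate has law $F_0$. Under the alternative, one uniformly chosen coordinate has law $F_1$. The $\chi^2$ divergence between the laws of the full data is at most
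$$p^{-1}\{(1+2\epsilon)^{nG}-1\}\le(p^{1/2}-1)/p\le1/4.$$
The two error probabilities of any test thus sum to at least $3/4$. An estimator with error below $\epsilon^a/4$ with probability $0.9$ would give a test for which they sum to at most $0.2$. $\blacksquare$

Since $\varepsilon_{nG}\ge\varepsilon_n/G$, Lemma 8 already proves Theorems 3 and 4 when $G$ is bounded by a constant.

Let $\mathcal Q(\Delta)$ be the set of laws for one group that satisfy Condition 1, $\Omega\in\mathcal U$ and $|\omega_{11}-1|\le2\Delta$. For a signed measure $\nu$ on finitely many laws, write $P_\nu=\int P^{\otimes n}d\nu(P)$. Let $\|\nu\|_{\rm v}$ be the total mass of $|\nu|$. The squared Hellinger distance $H^2=\int(\sqrt f-\sqrt{f'})^2$ is bounded by both the $\|\cdot\|_{\rm v}$ distance and the $\chi^2$ divergence.

**Lemma 9** *Let $0<\Delta\le\varepsilon_n^a$. Either of the following implies $\mathcal R(h)\ge ch\Delta$.*

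*(i) There are priors $\Pi,\Pi'$ on $\mathcal Q(\Delta)$ whose means of $\omega_{11}$ differ by at least $\Delta/8$, with $H^2(P_\Pi,P_{\Pi'})\le1/(4G)$.*

*(ii) There is a signed measure $\nu$ on $\mathcal Q(\Delta)$ of total mass zero, with $\|\nu\|_{\rm v}\le8$, $|\int\omega_{11}d\nu|\ge\Delta/2$ and $\|P_\nu\|_{\rm v}\le1/(32G)$.*

**Proof** Under (ii), $\Delta/2\le2\Delta\|\nu\|_{\rm v}$. The positive and negative parts of $\nu$ therefore have a common mass in $[1/8,4]$. Normalizing them gives (i).

Assume (i), and put $G_1=\lfloor hG/(4C_M)\rfloor$. If $G_1<40960$, then $h\Delta\le C\varepsilon_n^a/G\le C\varepsilon_{nG}^a$, and Lemma 8 applies.

Otherwise, draw the laws of $G_1$ groups independently, either all from $\Pi$ or all from $\Pi'$. Give the other groups the law $N(0,I)$. Every resulting model is admissible, because
$$\sum_g\|R_0^{(g)}\|_{L_1}\le2\sum_g\|\Omega_0^{(g)}-I\|_{L_1}\le4C_MG_1\le hG.$$
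Put $d=G_1\Delta/(32G)$. The two prior means of $(M_0)_{11}$ differ by at least $4d$. By Chebyshev's inequality, $(M_0)_{11}$ is farther than $d$ from its prior mean with probability at most $4096/G_1\le0.1$.

If $\mathcal R(h)<d$, there is consequently a test whose error probabilities sum to at most $0.4$. However, $H^2$ is subadditive over products, so the two laws of the full data have Hellinger distance at most $1/2$. The error probabilities must then sum to at least $1/2$, a contradiction. $\blacksquare$

The signed measures come from moment matching, a method developed by Lepski et al. (1999) and Cai and Low (2011). Kong and Valiant (2018) used it for regression with unknown covariance. The explicit weights below are a variant of the construction on squared integers of Špalek (2008).

**Lemma 10** *For each integer $D\ge1$, there are finitely many nodes $t_i\in[1,5D^2]$ and weights $\alpha_i$, with $\sum_i\alpha_i=1$ and $\sum_i|\alpha_i|\le4$, that have the following property. If $\Phi$ is a random entire function with $E|\Phi(t)|^2\le e$ for all complex $t$ with $|t|=10D^2$, then*
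$$E\Big|\Phi(0)-\sum_i\alpha_i\Phi(t_i)\Big|\le2^{3-D}.$$

**Proof** For $-D\le i\le D$, put
$$t_i=1+4i^2,\qquad v_i=(-1)^i\binom{2D}{D+i}\Big/\Big\{\binom{2D}{D}t_i\Big\}.$$
The terms alternate in sign and decrease in size as $|i|$ grows, so $\sum_iv_i\ge3/5$. Also $\sum_i|v_i|\le1+\pi^2/12<2$. Set $\alpha_i=v_i/\sum_lv_l$.

For $1\le k\le D$, the quantity $t_i^{k-1}$ is a polynomial in $i$ of degree less than $2D$. Its finite difference of order $2D$ vanishes, which gives $\sum_i\alpha_it_i^k=0$. By Cauchy's formula, the $k$th Taylor coefficient of $\Phi$ has expected absolute value at most $2(10D^2)^{-k}$. The expectation in the lemma is therefore at most $8\sum_{k>D}2^{-k}$. $\blacksquare$

**Proof [Theorem 3]** Put $A_1=A(1+1/\delta)+8$, so that $G\le p^{A_1-8}$. By Lemma 8, we may assume that $p$ is large, and we need only prove the second term. Set
$$\phi=\varepsilon_n^\gamma,\quad m=\lceil1/\phi\rceil,\quad J=\lfloor(p-1)/m\rfloor,\quad\delta_1=\frac{\delta}{2+2\delta},\quad\beta^2=\frac{\delta_1}{2A_1}.$$
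Since $m\le2n^\gamma$ and $p\ge n^{\gamma+\delta}$, we have $J\ge p^{\delta_1}$.

*The distributions.* Choose $J$ disjoint blocks of size $m$ in $\{2,\dots,p\}$, with indicator vectors $\mathbf 1_j$. For $\sigma\in\{0,1\}^J$, put $s=|\sigma|_1$ and $v=e_1+\sum_j\sigma_j\mathbf 1_j$. Consider
$$x=\xi+b\,\varepsilon_n^{-1/q}\Big(\beta\zeta v+\sum_j\eta_j\mathbf 1_j\Big).$$
Here $\xi\sim N(0,I)$, the $\eta_j$ are standard normal, $\zeta$ is a random sign, $b$ is Bernoulli with mean $\varepsilon_n$, and all are independent.

For finite $q$, each coordinate has $L^q$ norm at most $2\sqrt q+1\le K$. For $q=\infty$, each coordinate is conditionally normal given $(b,\zeta)$, with absolute mean at most 1 and variance at most 2, so $E\exp(x_i^2/9)\le2$. Thus Condition 1 holds.

The covariance matrix is $\Lambda+\phi\beta^2vv^T$, where $\Lambda=I+\phi\sum_j\mathbf 1_j\mathbf 1_j^T$. We have
$$\Lambda^{-1}=I-\frac{\phi}{1+m\phi}\sum_j\mathbf 1_j\mathbf 1_j^T,\qquad\bar v:=\Lambda^{-1}v=e_1+\frac1{1+m\phi}\sum_j\sigma_j\mathbf 1_j.$$
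Hence $\|\Lambda^{-1}\|_{L_1}\le2$, $|\bar v|_\infty=1$ and $v^T\bar v=|\bar v|_1=1+sm/(1+m\phi)$. The Sherman–Morrison formula gives
$$\Omega=\Lambda^{-1}-\frac{\phi\beta^2\bar v\bar v^T}{1+\phi\beta^2|\bar v|_1},\qquad\text{so that}\qquad\|\Omega\|_{L_1}\le3.$$
When $s=0$, the value of $1-\omega_{11}$ is $\Delta:=\phi\beta^2/(1+\phi\beta^2)\ge\phi\beta^2/2$. In general $m\phi\ge1$ gives $\phi|\bar v|_1\ge s/2$, and so
$$0\le1-\omega_{11}\le\min\{\Delta,\ 2\phi/(1+s)\}.\tag{14}$$
All these laws belong to $\mathcal Q(\Delta)$, and $\Delta\le\varepsilon_n^a$.

*Separation.* Let $\theta=32/\beta^2$ and $D=\lceil2A_1\log p\rceil$. For large $p$, $10D^2\theta\le J^{1/4}$. Under the prior $\Pi_t$, let the $\sigma_j$ be independent Bernoulli variables with mean $\theta t/J$. With the nodes and weights of Lemma 10, define
$$\nu=\Pi_0-\sum_i\alpha_i\Pi_{t_i}.$$
A binomial variable satisfies $E(1+s)^{-1}\le1/Es$. By (14),
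$$\int(1-\omega_{11})\,d\nu\ge\Delta-8\phi/\theta\ge\Delta/2.$$

*Closeness of the mixtures.* Reveal $(\xi_k,b_k,\zeta_k)$ for all $n$ observations. Also reveal $f_{kj}=\beta\sigma_j\zeta_k+\eta_{kj}$ whenever $b_k=1$. The sample is a function of these variables, so this can only increase $\|P_\nu\|_{\rm v}$.

The count $N=\sum_kb_k$ has mean at most $\log p$. Therefore
$$\mathrm{pr}(N>A_1\log p)\le(e/A_1)^{A_1\log p}\le p^{-A_1}.$$
Given all $(\xi_k,b_k,\zeta_k)$, the likelihood ratio of $\Pi_t$ to $\Pi_0$ is
$$\Phi(t)=\prod_{j=1}^J\Big\{1+\frac{\theta t}J(\ell_j-1)\Big\},\qquad\ell_j=\exp\sum_{k:b_k=1}\big(\beta\zeta_kf_{kj}-\beta^2/2\big).$$
Under $\Pi_0$, the $\ell_j$ are independent with mean 1. If $N\le A_1\log p$, then $E\ell_j^2=e^{N\beta^2}\le J^{1/2}$. For complex $t$ with $|t|=10D^2$, it follows that
$$E|\Phi(t)|^2\le\exp(\theta^2|t|^2J^{-1/2})\le e.$$
Lemma 10 now gives
$$\|P_\nu\|_{\rm v}\le2^{3-D}+5p^{-A_1}\le13p^{-A_1}\le1/(32G).$$
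Lemma 9(ii) finishes the proof. $\blacksquare$

**Proof [Theorem 4]** The pooled terms follow from Lemma 8. For the other terms, put $J=p-1$ and consider the Gaussian laws
$$x_1=y,\qquad(x_2,\dots,x_p)^T=\beta(y+\kappa\zeta)\sigma+\xi.$$
Here $y$, $\zeta$ and the coordinates of $\xi$ are independent standard normal variables, and $\sigma\in\{0,\pm1\}^J$. With $s=|\sigma|_1$ and $d=1+\kappa^2\beta^2s$, block inversion gives
$$\Omega=\begin{pmatrix}1+s\beta^2/d&-\beta\sigma^T/d\\-\beta\sigma/d&I-\kappa^2\beta^2\sigma\sigma^T/d\end{pmatrix}.$$
Suppose that
$$\beta^2(1+\kappa^2)\le1,\qquad\text{and either } s\beta\le2\ \text{ or }\ \kappa^2\beta\ge1.\tag{15}$$
Then all variances are at most 2, so Condition 1 holds. Also $s\beta/d\le2$, so $\|\Omega\|_{L_1}\le5$.

*Part (a).* We use a sparse perturbation of one row, as in Ren et al. (2015). We may assume that $p$ is large. Take $\kappa=0$, $\beta^2=\delta\varepsilon_n/32$ and $s=\lceil1/\beta\rceil$. Under $\Pi$, let $\sigma=0$. Under $\Pi'$, let $\sigma$ be uniform over the binary vectors with $s$ ones. Then (15) holds, and the two values of $\omega_{11}$ differ by $\Delta=s\beta^2\in[\beta,2\beta]$.

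From now on, $y$ and $\zeta$ denote the vectors of their $n$ sample values. A Chernoff bound gives
$$\mathrm{pr}(|y|_2^2>16N)\le4^ne^{-15N/2}\le e^{-6N}\qquad(N\ge n).\tag{16}$$
Take $N=\max(n,\log p)$. Outside an event of probability $p^{-6}$, we have $\beta^2|y|_2^2\le(\delta/2)\log p$. Given such a $y$, the $\chi^2$ divergence of the mixture from the null is
$$E\exp(\beta^2|y|_2^2\,\sigma^T\sigma')-1\le\exp(s^2p^{\delta/2}/J)-1,$$
where $\sigma,\sigma'$ are independent draws from $\Pi'$. The inequality holds because a hypergeometric moment generating function is bounded by the corresponding binomial one (Hoeffding, 1963, Theorem 4). Since $s^2\le Cn$ and $nG\le p^{1-\delta}$,
$$H^2(P_\Pi,P_{\Pi'})\le2p^{-6}+Cp^{-\delta/2}/G\le1/(4G).$$
Lemma 9(i) proves (a).

*Part (b).* We extrapolate to one mixture along two paths of admissible priors. Set
$$D=\lceil20\log(eG)\rceil,\qquad\Delta=(14Dn^{1/2})^{-1},\qquad\kappa_0^2=2000nD^4,\qquad\theta_0=\kappa_0^{-4}.$$
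For large $C_1$, the hypotheses imply $n^{1/2}\ge80D^2$ and $\Delta^2\kappa_0^8\le J$. Under $\Pi_{\theta,\kappa}$, let $\beta=\theta^{1/2}$, and let the $\sigma_j$ be independent, taking each of the values $\pm1$ with probability $\Delta/(2J\theta)$. This is a valid prior for $\theta\ge\theta_0$. The two paths are
$$(\theta,\kappa)=(\theta_0+\Delta^2t,\,0)\qquad\text{and}\qquad(\theta,\kappa)=(\theta_0,\,\kappa_0t).$$
They meet at $t=0$.

Reveal $\zeta$, and condition on $(y,\zeta)$ with $|y|_2^2,|\zeta|_2^2\le16n$. By (16), this excludes probability at most $2e^{-6n}$. Put $v=y+\kappa\zeta$. Relative to independent $N(0,I_n)$ vectors, the remaining data columns $X_1,\dots,X_J$ have likelihood ratio
$$\Phi=\prod_{j=1}^J\Big[1+\frac{\Delta}{J\theta}\big\{\cosh(\theta^{1/2}v^TX_j)\,e^{-\theta v^Tv/2}-1\big\}\Big].$$
This is an entire function of $(\theta,\kappa)$, because $\cosh$ is even and the singularity at $\theta=0$ is removable. For complex parameters with $|\theta||v|_2^2\le1$, Gaussian integration gives
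$$E|\Phi|^2=\Big[1+\frac{\Delta^2}{J^2|\theta|^2}\{\cosh(|\theta||v|_2^2)-1\}\Big]^J\le\exp(\Delta^2|v|_2^4/J).$$

Let $|t|=10D^2$. On the first path, $|\theta||v|_2^2\le16n\theta_0+160/196\le1$ and $|v|_2^2\le\kappa_0^4$. On the second, $|v|_2^2\le1936nD^4\kappa_0^2\le\kappa_0^4=1/\theta_0$. Thus $E|\Phi|^2\le e$ on both paths. Apply Lemma 10 to each path and subtract. The common value at $t=0$ cancels, so
$$\nu_0=\sum_i\alpha_i\big(\Pi_{\theta_0+\Delta^2t_i,\,0}-\Pi_{\theta_0,\,\kappa_0t_i}\big)\qquad\text{satisfies}\qquad\|P_{\nu_0}\|_{\rm v}\le2^{4-D}+16e^{-6n}.$$

It remains to check admissibility and separation. At the nodes of the second path, $\kappa^2\beta\ge1$ and $\beta^2(1+\kappa^2)\le26D^4/\kappa_0^2\le1$. So (15) holds for every $\sigma$, and $0\le\omega_{11}-1\le\kappa_0^{-2}\le\Delta/20$.

At the nodes of the first path, $\Delta^2\le\theta\le1/(16n)$. The count $s$ is binomial with mean
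$$\mu=\Delta/\theta\ge n^{1/2}/D\ge80D\ge1600.$$
Condition each of these priors on $s\le2\mu$, which fails with probability at most $e^{-\mu/3}\le2^{-D}$. After conditioning, $s\beta\le2$ and $\omega_{11}-1=s\theta\le2\Delta$. Moreover, the conditional mean of $|s\theta-\Delta|$ is at most $2\theta\mu^{1/2}\le\Delta/20$.

Let $\nu$ be $\nu_0$ with these conditioned priors. It is supported on $\mathcal Q(\Delta)$, has total mass zero, and has $\|\nu\|_{\rm v}\le8$. Furthermore,
$$\int\omega_{11}\,d\nu\ge\Delta-\frac{8\Delta}{20}\ge\frac\Delta2,\qquad\|P_\nu\|_{\rm v}\le\|P_{\nu_0}\|_{\rm v}+2^{3-D}\le40\cdot2^{-D}\le\frac1{32G}.$$
Lemma 9(ii) proves (b). Every model used in this proof, including those from Lemmas 8 and 9, is Gaussian. $\blacksquare$

**Proof [Corollary 5]** Take $\tau=6$, so that Theorems 1 and 2 hold with probability above $0.9$. If $q=\infty$, use them with a finite moment order at least $4/\delta$. The zero estimator has error at most $C_M$. It supplies the upper bounds when $\log p>nG$, or when $n,p,G$ are all bounded.

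In (a), the hypothesis of Theorem 2 holds for large $n$, while bounded $n$ forces $p$ and $G$ to be bounded. Lemma 8 gives the lower bound.

In (b) and (c), $\log G\le C\log p$. Since $h_{gj}\le2C_M$, the minimum in Theorem 1 is at most $C\varepsilon_n^ah_{gj}$, which proves the upper bounds. Theorems 3 and 4(a) give the lower bounds in (b).

For (c), we may assume that $p$ is large. If $n\ge C_1\log^4(eG)$, Theorem 4(b) applies, and its second term is at least $ch\,\varepsilon_n^{1/2}/\log^{3/2}p$. Otherwise $\varepsilon_n\ge c/\log^3p$, and Theorem 3 gives the same bound because $\varepsilon_n^\gamma\ge\varepsilon_n$. $\blacksquare$
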